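\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{\bf The Price of Alpha Recycling: How Far Graphical Procedures Fall Short of the Covering Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graphical procedures, which pass the significance level of a rejected hypothesis on to the remaining ones, are a standard tool for gate-keeping problems. The covering principle is an alternative that splits the family into sub-families. In this article, we determine how far apart the two approaches can be. If there are $n$ hypotheses and the largest sub-family that cannot be split has size $d$, the covering principle tests every hypothesis whose gates are open at level $\alpha/d$, and no valid procedure guarantees more. We prove that the level guaranteed by the best graph is, in the worst case, of exact order $\alpha/n^{1-1/d}$. Entangling any number of graphs improves this only to $\alpha/n^{1-1/(d-1)}$, up to logarithmic factors. The largest possible loss is a factor of exact order $n/\log n$. In a normal model, the best entangled graph can need four times the sample size of the covering procedure, as much as the Bonferroni test needs. Finally, graphs lose nothing under serial gate-keeping, at most a factor of three under parallel gate-keeping, and possibly a power of $n$ under tree-structured gate-keeping.
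\end{abstract}

\section{Introduction}

A confirmatory trial must control the familywise error rate while respecting priorities among its claims. The priorities are expressed by gates, which may be serial, parallel \citep{DOW03}, tree-structured \citep{DWTW07} or more general \citep{DT13}. The closure principle \citep{MPG76} reduces the construction of a procedure to the choice of intersection tests, but it does not say how to choose them.

Two methods of construction concern us here. The first is to recycle the significance level along a graph \citep{BMBP09}, along fixed sequences \citep{BSG09}, or along several entangled graphs, which gives the procedure a memory \citep{MB13}. These are special cases of the monotone weighted Bonferroni procedures of \citet{HBM07}. Later work has combined graphs with other intersection tests \citep{B11,HL25} and optimized over graphs numerically \citep{S26}. The second method is the covering principle of \citet{LZ17}, which uses inclusions among rejection regions to replace the family by smaller sub-families. A related use of decision paths appears in \citet{LH09}. \citet{LZ18} report that covering is more powerful than the graphical approach in some scenarios. A comparison with particular graphs, however, leaves open whether a better graph would remove the advantage.

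We show that in general no graph removes it, and we find the size of the gap. It is known from choice theory that monotone weights need not be exactly a mixture of fixed orders \citep{BM60,F78}. Also, \citet{KT23} separated several notions of dimension for convex geometries, the set systems that underlie gates. The notion closest to our problem, fractional dimension, stays bounded in their examples of bounded VC-dimension. We know of no earlier result showing that the best graph loses more than a constant factor.

Section \ref{S:main} states the main theorems, on significance levels and on sample sizes. Section \ref{S:gate} treats the classical types of gate-keeping and gives three examples. Section \ref{S:close} discusses the scope of the results, and the Appendix contains the proofs.

\section{The Price of Recycling}\label{S:main}

Let $N=\{1,\dots,n\}$, $n\ge2$, index the null hypotheses $H_1,\dots,H_n$ in order of priority, with $p$-values $p_i$ and rejection regions $R_i$. Fix $0<\alpha<1$. A multiple test is \emph{valid} if it strongly controls the familywise error rate at level $\alpha$ under every dependence among the $p$-values.

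A \emph{gate} of $H_i$ is a nonempty set $J\subseteq\{1,\dots,i-1\}$, and it imposes the covering relation
\[
R_i\subseteq\bigcup_{j\in J}R_j .
\]
The gate is \emph{open} once some $H_j$, $j\in J$, has been rejected. A \emph{gate system} assigns any number of gates to each hypothesis. A set $D\subseteq N$ is \emph{feasible} if it meets every gate of each of its members. Thus the feasible sets are the permitted sets of claims. The sets $\emptyset$ and $N$ are feasible, unions of feasible sets are feasible, and $D\cap\{1,\dots,i\}$ is feasible whenever $D$ is.

The covering principle splits a sub-family $S$ when the gates force one of its rejection regions to be covered by the others. We call $S$ \emph{irreducible} if this does not happen, that is, if for each $i\in S$ there is a feasible $D$ with $D\cap S=\{i\}$. Let $d(W)$ be the largest size of an irreducible subset of $W\subseteq N$. We call $d=d(N)$ the \emph{dimension} of the gate system. It equals the VC-dimension of the class of feasible sets.

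The \emph{covering procedure} uses the Bonferroni test with the common threshold $\alpha/d$ in all irreducible sub-families. Explicitly, for $i=1,\dots,n$ in turn, it rejects $H_i$ if all its gates are open and $p_i\le\alpha/d$.

To compare procedures, we say that a test \emph{guarantees the level} $t$ if it rejects all of $D$ whenever $D$ is feasible and $p_i\le t$ for every $i\in D$. The Bonferroni test guarantees $\alpha/n$. When the gates form a single chain, the fixed-sequence test guarantees $\alpha$.

A \emph{graph} consists of initial weights $a_i\ge0$ and transition weights $g_{ij}\ge0$, with $\sum_ia_i\le1$, $g_{ii}=0$ and $\sum_jg_{ij}\le1$. We read these as a Markov chain on $N$ that stops with the missing probability. For $i,j\in T\subseteq N$, let $w_i(T)$ be the probability that the chain first enters $T$ at $i$. Let $g_{ij}(T)$ be the probability that the chain started at $i$ first enters $T\setminus i$ at $j$. For distinct $i,j,l\in T$, the Markov property gives
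\[
w_i(T\setminus l)=w_i(T)+w_l(T)g_{li}(T),\qquad
g_{ij}(T\setminus l)=\frac{g_{ij}(T)+g_{il}(T)g_{lj}(T)}{1-g_{il}(T)g_{li}(T)},
\]
where $0/0=0$. These are the updating rules of \citet{BMBP09}.

An \emph{entangled graph} uses a fixed convex combination of the weights of finitely many graphs. Equivalently, one of the chains is chosen at random and then run. The distinct states of the run, in order of first visit, form its \emph{route}. Since a fixed sequence is a graph, every probability distribution on routes comes from an entangled graph. In all cases $w_i(T)$ can only increase when other elements leave $T$. The procedure is as follows.

\emph{Step 1}. Set $T=N$.

\emph{Step 2}. If some $i\in T$ has all its gates open and $p_i\le\alpha w_i(T)$, reject $H_i$, delete $i$ from $T$, and repeat this step. Otherwise stop.

One may instead ignore the gates in Step 2 and report the largest feasible subset of the rejections. All our results hold under both conventions. No compatibility between the graph and the gates is required. For $i\in D$, put
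\[
\omega(i,D)=w_i\big((N\setminus D)\cup\{i\}\big)=P(\text{the route reaches $i$ without leaving $D$}).
\]
The following elementary facts set the benchmark.

\begin{proposition}\label{P1}
(a) The covering procedure is valid and guarantees $\alpha/d$. No valid test guarantees a larger level.

(b) Every entangled graph is valid. For $K\ge1$, it guarantees $\alpha/K$ if and only if
\begin{equation}\label{crit}
\omega(i,D)\ge 1/K\quad\text{for all feasible $D$ and all $i\in D$.}
\end{equation}
\end{proposition}

Let $K_G$ be the infimum of the $K$ for which some graph guarantees $\alpha/K$, and define $K_E$ likewise for entangled graphs. Then
\[
d\le K_E\le K_G\le n .
\]
The left end is the multiplicity correction that the gates require, and the right end is the Bonferroni correction. Our main result locates the graphs between the two. Throughout, $L=\lceil\log_2(n+1)\rceil$.

\begin{theorem}[Price of recycling]\label{Th1}
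Let $n\ge2$ and $k\ge2$ be integers. The maxima below are over gate systems on $n$ hypotheses.

(a) For single graphs,
\[
\tfrac16\,n^{1-1/k}\;\le\;\max_{d\le k}K_G\;\le\;11\,n^{1-1/k}.
\]

(b) For entangled graphs,
\[
\frac{n^{1-1/(k-1)}}{2\ln(n+1)}\;\le\;\max_{d\le k}K_E\;\le\;11\,n^{1-1/(k-1)}L^{1/(k-1)}.
\]

(c) Some gate system has $d\le2L$ and $K_E\ge n/10$. Moreover,
\[
\frac{n}{20L}\;\le\;\max\frac{K_E}{d}\;\le\;\max\frac{K_G}{d}\;\le\;\frac{5n}{\ln n}.
\]
\end{theorem}

For instance, when the covering principle reduces a problem to pairs of hypotheses, it tests at level $\alpha/2$, while the best graph may be forced down to order $\alpha/\sqrt n$. Entangling repairs this case up to a logarithm. When the problem reduces to triples, a loss of nearly $\sqrt n$ returns, however many graphs are entangled. In dimension of order $\log n$, it can happen that no entangled graph improves on the Bonferroni level by more than a factor of ten.

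The reason is that a route is chosen before the data are seen and is blocked by the first unrejected hypothesis on it. An open hypothesis may come after very many unrejected ones, in a pattern that a fixed route is unlikely to avoid. The covering principle pays for at most $d-1$ of them, because the gates then rule out the others. A single graph also forgets where its weight came from, and this costs it one more dimension.

We next express the loss in sample size. Let the false hypotheses form an unknown feasible set $D$, and let
\begin{equation}\label{model}
X_i=\mu\,1\{i\in D\}+\xi_i,\qquad p_i=1-\Phi(X_i),\qquad \mu=\sqrt{2r\ln n},
\end{equation}
where the $\xi_i$ are independent standard normal variables with distribution function $\Phi$. For a given effect size, the constant $r>0$ is proportional to the sample size. A graph may depend on the gates and on $r$, but not on $D$.

\begin{theorem}[Sample size]\label{Th2}
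Either fix $k\ge3$ and put $\gamma=1-1/(k-1)$, or let $k=2L$ and put $\gamma=1$. Let $r^*=(1+\sqrt\gamma)^2$. In model (\ref{model}), with $\alpha$ and $r$ fixed, the following hold as $n\to\infty$.

(a) Uniformly over gate systems with $d\le k$ and feasible $D$, the covering procedure rejects all of $D$ with probability tending to one if $r>1$. A suitable entangled graph does so if $r>r^*$.

(b) There are gate systems with $d\le k$ for which the following holds when $r<r^*$. For every entangled graph, there is a feasible $D$ with $|D|\ge n/3$ of which the expected fraction rejected is at most $\alpha+o(1)$.

(c) If $r<1$ and $|D|\ge n/3$, every test that strongly controls the familywise error rate at level $\alpha$ for independent normal statistics rejects all of $D$ with probability at most $\alpha+o(1)$.
\end{theorem}

For finding all the false hypotheses, the covering procedure therefore has the smallest possible sample size to first order, even among tests that exploit independence. In the worst case, the best entangled graph needs exactly $r^*$ times as much. This factor is about $2.91$ in dimension three. It is $4$ in logarithmic dimension, and $r>4$ already suffices for the Bonferroni test.

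\section{Applications to gate-keeping}\label{S:gate}

We call a gate system \emph{serial} if every gate is a singleton, and \emph{parallel} if each hypothesis has at most one gate. We call it \emph{tree-structured} if each hypothesis has any number of singleton gates and at most one other gate. These correspond to the serial and parallel rejection sets of \citet{DWTW07}.

\begin{theorem}[Classical gates]\label{Th3}
(a) Every serial system has $K_G=d$.

(b) Every parallel system has $K_G\le3d$.

(c) For infinitely many $n$, there is a tree-structured system with $d\le6$ and $K_E\ge n^{1/6}/\ln n$.
\end{theorem}

So graphs are adequate for either type of gate alone, but they can fail when the two types are combined. The following examples show how the loss arises.

\textbf{Example 1:} Four hypotheses are tested in order, and testing stops at the second failure. Thus every pair of earlier hypotheses is a gate, and $d=2$. The covering procedure tests at level $\alpha/2$ and coincides with a procedure of \citet{HK05}. Consider the following five pairs $(i,D)$, in each of which $D$ is feasible:
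\[
(1,\{1\}),\quad(2,\{2\}),\quad(3,\{1,3\}),\quad(3,\{2,3\}),\quad(4,\{1,2,4\}).
\]
Say that a route serves $(i,D)$ if it reaches $i$ without leaving $D$. A route starting at $1$ serves the first pair, at most one of the third and fifth, and no other. A route starting at $2$ is symmetric. Routes starting at $3$ and $4$ serve two pairs and one pair, respectively. Hence the five values $\omega(i,D)$ sum to at most $2$, and no entangled graph guarantees more than $2\alpha/5$.

\textbf{Example 2:} A trial has $m\ge2$ doses and $\tau$ endpoints, so $n=m\tau$. The hypotheses are ordered by endpoint, and by dose within each endpoint. A dose is dropped at its first failure, and all testing stops when two doses have been dropped. Thus each earlier hypothesis on the same dose is a singleton gate, and each pair of earlier hypotheses on different doses is a gate. Again $d=2$, so the covering procedure tests at level $\alpha/2$ for all $m$ and $\tau$. The proof of Theorem \ref{Th1}(a) shows that
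\begin{equation}\label{dose}
K_G\ge\frac{m\tau}{m+\tau}.
\end{equation}
When $m=\tau$, every graph leaves some permitted claim with a level of at most $2\alpha/\sqrt n$.

\textbf{Example 3:} Let $q$ be a prime, and attach a nonzero vector $v_i\in\mathbb F_q^k$ to each hypothesis. Let $J\subseteq\{1,\dots,i-1\}$ be a gate of $H_i$ whenever $v_i$ lies in the span of $\{v_j:j\in J\}$. We call this a \emph{vector system}. In a linearly dependent sub-family, some vector is spanned by the earlier ones, so the sub-family is not irreducible. Hence $d\le k$. For each $u\in\mathbb F_q^k$, the set
\[
D_u=\{i:u\cdot v_i\ne0\}
\]
is feasible, because a linear form that vanishes on some vectors vanishes on their span. All the lower bounds in Theorem \ref{Th1} come from vector systems.

These systems also say something about testing without gates. Let $\rho(T)$ be the rank of $\{v_j:j\in T\}$. Give $i\in T$ the weight $1/\rho(T)$ if $v_i$ is not spanned by the earlier members of $T$, and the weight $0$ otherwise. These weights sum to one and can only increase as $T$ shrinks, so they define a procedure of \citet{HBM07}. For feasible $D\ni i$, the weight of $i$ in $(N\setminus D)\cup\{i\}$ is at least $1/k$. In the system of Theorem \ref{Th1}(c) we have $k=2L$, while every entangled graph makes one of these weights at most $10/n$. Thus entangled graphs cannot approximate all monotone weights within a factor smaller than $n/(20L)$.

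\section{Closing Remarks}\label{S:close}

The results answer the question raised by the comparisons of \citet{LZ18}. The covering principle yields procedures whose guaranteed level no graph comes close to, with or without entangling, so optimizing over graphs can miss the best procedure by a wide margin. Closed weighted Simes tests with graphical weights \citep{B11} obey the same lower bounds in Theorems \ref{Th1} and \ref{Th3}. Indeed, if the $p$-values outside $D$ equal one, the Simes test of $(N\setminus D)\cup\{i\}$ still requires $p_i\le\alpha\,\omega(i,D)$.

The comparison has three limitations. First, it is a worst-case comparison, and a graph that favors one claim may give that claim more than $\alpha/d$. Second, a large loss requires a long hierarchy. If there are $h$ tiers and gates refer only to earlier tiers, then each tier is irreducible, so $K_G\le n\le hd$. Third, parts (a) and (c) of Theorem \ref{Th1} are sharp up to absolute constants, but we have not determined the logarithmic factor in part (b) or the best exponent in Theorem \ref{Th3}(c).

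\section{Appendix}

\subsection*{Proof of Proposition \ref{P1}}

(a) Let $T_0$ index the true hypotheses. Choose a minimal $S\subseteq T_0$ such that every feasible set that meets $T_0$ also meets $S$. For $i\in S$, minimality gives a feasible $D$ that meets $T_0$ but not $S\setminus i$, so $D\cap S=\{i\}$. Hence $S$ is irreducible and $|S|\le d$. The covering procedure rejects a feasible set, so an error requires $p_i\le\alpha/d$ for some $i\in S$. This has probability at most $\alpha$. The guarantee follows by induction along the elements of $D$.

Suppose a test guarantees $t>\alpha/d$. We may assume $t\le1/d$. Take an irreducible $S$ of size $d$. Let its hypotheses be true, with uniform $p$-values for which the events $\{p_i\le t\}$ are disjoint. Let the other hypotheses be false, with $p$-values zero. By irreducibility, $H_i$ is rejected whenever $i\in S$ and $p_i\le t$. The error rate is then at least $dt>\alpha$.

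(b) If $H_i$ is the first true hypothesis rejected in Step 2, then $T\supseteq T_0$ at that time, so $p_i\le\alpha w_i(T_0)$. Summing over $i\in T_0$ shows that Step 2 rejects a true hypothesis with probability at most $\alpha$. Similarly, if Step 2 rejects nothing outside $D$, then
\begin{equation}\label{nec}
\text{$H_i$ is rejected only if }p_i\le\alpha\,\omega(i,D)\qquad(i\in D).
\end{equation}
Taking $p$-values equal to $\alpha/K$ on $D$ and to one elsewhere shows that (\ref{crit}) is necessary.

Conversely, assume (\ref{crit}), and let $p_j\le\alpha/K$ on a feasible set $D$. Suppose Step 2 stops with $T\cap D\ne\emptyset$. Put $i=\min(T\cap D)$ and $D'=D\cap\{1,\dots,i\}$. All of $D'\setminus i$ has been rejected, so the gates of $H_i$ are open and $w_i(T)\ge\omega(i,D')\ge1/K$. Then Step 2 would not have stopped. \qed

\subsection*{Proof of Theorem \ref{Th1}: lower bounds}

We use Bertrand's postulate, by which $[x,2x]$ contains a prime for every real $x\ge1$. We also use the following fact: if $u$ is uniform on $\mathbb F_q^k$, then its inner products with linearly independent vectors are independent and uniform.

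\emph{Part (a).} Put $x=n^{1/k}$, choose a prime $q\in[x,2x]$, and let $m=q^{k-1}$. The $m$ vectors of $\mathbb F_q^k$ with first coordinate $1$ are pairwise linearly independent. Assign them cyclically, so that $v_i=v_j$ exactly when $i\equiv j\pmod m$. Suppose a single graph satisfies (\ref{crit}) for this vector system.

Call $i$ a \emph{record} if the chain visits $i$ before visiting any larger state. For feasible $D\ni i$, let $E_i(D)$ be the event that the chain reaches $i$ without leaving $D\cap\{1,\dots,i\}$. Then $P(E_i(D))\ge1/K$, and $E_i(N)$ is the event that $i$ is a record.

For $j>i$, let $\pi_{ij}$ be the probability that the chain started at $i$ first exceeds $i$ at $j$. Let $\pi_{i0}=1-\sum_{j>i}\pi_{ij}$. The strong Markov property at the first visit to $i$ gives
\begin{equation}\label{markov}
P\big(E_i(D),\ \text{the record after $i$ is $j$}\big)=P(E_i(D))\,\pi_{ij}\ge\pi_{ij}/K,
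\end{equation}
where $j=0$ means that $i$ is the last record. The numbers $\pi_{ij}$, including those with $j=0$, sum to $n$. We bound this sum in three parts.

Case I: $j=0$. There is at most one last record, so (\ref{markov}) with $D=N$ gives $\sum_i\pi_{i0}\le K$.

Case II: $j>i$ and $v_i=v_j$. Then $j-i\ge m$, so a run has at most $\lfloor(n-1)/m\rfloor$ such pairs of successive records. By (\ref{markov}) with $D=N$, these $\pi_{ij}$ sum to at most $K\lfloor(n-1)/m\rfloor\le Kx$.

Case III: $j>i$ and $v_i\ne v_j$. Fix a feasible $D$. The events in (\ref{markov}) with $i\in D$ and $j\in N\setminus D$ are disjoint, because on each of them $j$ is the first record outside $D$ and $i$ is the preceding record. Hence
\begin{equation}\label{exit}
\sum_{i<j:\ i\in D,\ j\notin D}\pi_{ij}\le K .
\end{equation}
Take $D=D_u$ and average over uniform $u$. When $v_i\ne v_j$, we have $P(i\in D_u,\,j\notin D_u)=(q-1)/q^2$. So these $\pi_{ij}$ sum to at most $Kq^2/(q-1)\le K(q+2)\le K(2x+2)$.

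The three cases together give $n\le K(3x+3)\le6Kx$, which is the lower bound in (a).

In Example 2, the first two cases contribute at most $K+K(\tau-1)$, where Case II now means that $i$ and $j$ concern the same dose. The complement of each dose is feasible. Summing (\ref{exit}) over these $m$ sets bounds the third case by $Km$. This proves (\ref{dose}).

\medskip
For entangled graphs we use the following lemma.

\begin{lemma}\label{L1}
Let $W\subseteq N$ have $m\ge1$ elements, and let $q\ge2$. Let $D$ be a random feasible set such that each event $\{i\notin D\}$, $i\in W$, has probability $1/q$. For any entangled graph, put $\Omega(D)=\sum_{i\in D\cap W}\omega(i,D)$.

(i) If the events are pairwise independent, then $E\,\Omega(D)\le(q-1)\ln(m+1)$, and $K_E\ge m/(q\ln(m+1))$.

(ii) If $q=2$ and any four or fewer of the events are independent, then $E\,\Omega(D)\le5$, and $K_E\ge m/10$.
\end{lemma}

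\noindent\emph{Proof.} Draw the route independently of $D$ and condition on it. Let $\sigma_1,\sigma_2,\dots$ be its members in $W$, in order. It suffices to bound $\sum_sP(Y_s=0)$, where $Y_s$ counts the elements among $\sigma_1,\dots,\sigma_s$ that are outside $D$.

In (i), $EY_s=s/q$ and $EY_s^2=s(s+q-1)/q^2$. By the Cauchy--Schwarz inequality,
\[
P(Y_s=0)\le1-\frac{(EY_s)^2}{EY_s^2}=\frac{q-1}{s+q-1}\le\frac{q-1}{s+1}.
\]
The sum over $s\le m$ is at most $(q-1)\ln(m+1)$.

In (ii), $E(s-2Y_s)^4=3s^2-2s$. Hence $P(Y_s=0)\le3/s^2$, and the sum is less than $5$.

Finally, (\ref{crit}) implies $E\,\Omega(D)\ge m(1-1/q)/K$, which gives both bounds on $K_E$. \qed

\medskip
\emph{Part (b).} Choose a prime $q$ between $n^{1/(k-1)}$ and $2n^{1/(k-1)}$. Take $n$ distinct vectors of $\mathbb F_q^k$ with first coordinate $1$. Apply Lemma \ref{L1}(i) with $W=N$ and $D=D_u$, where $u$ is uniform.

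\emph{Part (c).} We use the standard construction of four-wise independent bits from BCH codes \citep{ABI86}. Take distinct nonzero $y_1,\dots,y_n$ in the field with $2^L$ elements, and regard $v_i=(y_i,y_i^3)$ as a vector in $\mathbb F_2^{2L}$. These vectors are nonzero and distinct. In characteristic two,
\[
a^3+b^3+c^3+(a+b+c)^3=(a+b)(b+c)(c+a).
\]
So if three or four distinct field elements sum to zero, their cubes do not. Hence any four or fewer of the $v_i$ are linearly independent. This vector system has $d\le2L$, and Lemma \ref{L1}(ii) with $D=D_u$ gives $K_E\ge n/10$. \qed

\subsection*{Proof of Theorem \ref{Th1}: upper bounds}

Say that $W\subseteq N$ has \emph{graph cost} at most $K$ if some graph whose routes stay in $W$ has $\omega(i,D)\ge1/K$ for all feasible $D$ and all $i\in D\cap W$. Define \emph{entangled cost} in the same way.

If disjoint sets have costs at most $K_1,K_2,\dots$, their union has cost at most $\sum_lK_l$. To see this, start in the $j$th set with probability $K_j/\sum_lK_l$. Graphs on disjoint sets together form one graph, so the statement holds for both kinds of cost.

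An \emph{obstacle} in a nonempty set $W$ is a set of the form
\[
Z=\{j\in W:j<i,\ j\notin D\},\qquad\text{$D$ feasible, $i\in D\cap W$.}
\]
An increasing route in $W$ reaches $i$ without leaving $D$ exactly when it contains $i$ and avoids $Z$. Let $s(W)$ be the largest size of an obstacle in $W$.

\begin{lemma}\label{L2}
Every obstacle $Z$ in $W$ has $d(Z)\le d(W)-1$. The graph cost of $W$ is at most $e\,(s(W)+1)$, and it is at most $1$ if $s(W)=0$.
\end{lemma}

\noindent\emph{Proof.} Let $Z$ arise from $(i,D)$, and let $S\subseteq Z$ be irreducible. For $j\in S$, take a feasible $D_j$ with $D_j\cap S=\{j\}$. Then $D_j\cap\{1,\dots,j\}$ meets $S\cup\{i\}$ only in $j$, while $D$ meets it only in $i$. So $S\cup\{i\}$ is irreducible, which proves the first claim.

For the second, put $s=s(W)$. Select each element of $W$ independently with probability $1/(s+1)$, and visit the selected elements in increasing order. By independence this is a Markov chain. It contains $i$ and avoids $Z$ with probability at least $(s+1)^{-1}(s/(s+1))^s\ge1/(e(s+1))$. This probability is one if $s=0$. \qed

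\medskip
Write $a\prec b$ if $a\ne b$ and every feasible set that contains $b$ contains $a$. This is a strict partial order, and $a\prec b$ implies $a<b$. If $a<b$ and $a\not\prec b$, then $\{a,b\}$ is irreducible. A chain of $\prec$ has only empty obstacles, so its graph cost is at most $1$. The next proof uses a version of the heavy-path decomposition of \citet{ST83}.

\begin{lemma}\label{L3}
If $d(W)\le2$, then $W$ can be partitioned into at most $L$ sets, each of entangled cost at most $4$.
\end{lemma}

\noindent\emph{Proof.} For $a\in W$, let $f(a)$ be the smallest $b\in W$ with $a\prec b$, if there is one.

Let $Z$ be the obstacle in $W$ arising from $(i,D)$. By Lemma \ref{L2}, $d(Z)\le1$, so $Z$ is a chain of $\prec$. If $a<b$ are consecutive elements of $Z$, then $f(a)\le b<i$. Also $f(a)\notin D$, because $a\notin D$. Hence $f(a)\in Z$, and so $f(a)=b$. Thus $Z$ consists of consecutive terms of an orbit $a,f(a),f(f(a)),\dots$.

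Define $h(a)=1+\sum_{b:f(b)=a}h(b)$, the number of elements whose orbit contains $a$. Partition $W$ into at most $L$ classes by the value of $\lfloor\log_2h(a)\rfloor$. No element has two preimages under $f$ in its own class, since it would then belong to a higher class. So the links $a\to f(a)$ within a class divide it into disjoint paths, each a chain of $\prec$.

Fix a class, an element $i$ of it, and a feasible $D\ni i$, with obstacle $Z$ in $W$. Since $h$ increases along orbits, the members of $Z$ in this class are consecutive in their orbit and lie on one path. The path of $i$ is disjoint from $Z$, because its elements below $i$ belong to $D$.

Now select each path of the class independently with probability $1/2$, and visit the selected elements in increasing order. This random route does not depend on $(i,D)$. It contains $i$ and avoids $Z$ with probability at least $1/4$. \qed

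\medskip
The remaining argument is modeled on the coloring method of \citet{W83}, with obstacles in place of neighborhoods.

\begin{lemma}\label{L4}
Let $F\ge1$ and $d(W)\le k$.

(i) If $k\ge1$ and $|W|\ge F^k$, some nonempty $V\subseteq W$ has graph cost at most $2e|V|/F$.

(ii) If $k\ge2$ and $|W|\ge LF^{k-1}$, some nonempty $V\subseteq W$ has entangled cost at most $2e|V|/F$.
\end{lemma}

\noindent\emph{Proof.} We use induction on $k$. In (i) with $k=1$, all obstacles are empty by Lemma \ref{L2}, so $V=W$ has cost at most $1\le|W|/F$. In (ii) with $k=2$, the largest class in Lemma \ref{L3} has at least $F$ elements and cost at most $4<2e$.

The induction step is the same for both parts. If $s(W)<|W|/F$, then $s(W)+1\le2|W|/F$, and $V=W$ works by Lemma \ref{L2}. Otherwise some obstacle $Z$ has $|Z|\ge|W|/F$ and $d(Z)\le k-1$, and the induction hypothesis applies to $Z$. \qed

\medskip
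Now let $d\le k$. Put $F(m)=m^{1/k}$ for part (a), and $F(m)=(m/L)^{1/(k-1)}$ for part (b). By Lemma \ref{L4}, every set of $m$ hypotheses contains a nonempty $V$ of cost at most $2e|V|/F(m)$. If $F(m)<1$, a singleton serves as $V$.

Starting from $N$, remove such sets until nothing is left. Since $F$ is increasing, the total cost is at most $2e\sum_{m=1}^n1/F(m)$. For $0<\beta\le1/2$ we have $\sum_{m=1}^nm^{-\beta}\le2n^{1-\beta}$, and $4e<11$. This proves the upper bound in (a), and the one in (b) for $k\ge3$. For $k=2$, Lemma \ref{L3} gives $K_E\le4L$ directly.

For (c), if $d=1$ then $K_G=1$ by Lemma \ref{L2}. If $d\ge2$, put $y=(\ln n)/d$. Part (a) gives
\[
\frac{K_G}{d}\le\frac{11n}{\ln n}\,ye^{-y}\le\frac{11n}{e\ln n}<\frac{5n}{\ln n}.
\]
This completes the proof of Theorem \ref{Th1}. \qed

\subsection*{Proof of Theorem \ref{Th2}}

Write $z_t=\Phi^{-1}(1-t)$.

(a) Suppose a test guarantees a level $t\ge n^{-\beta-o(1)}$ for some $\beta\ge0$. Then $z_t\le\sqrt{2(\beta+o(1))\ln n}$. If $\sqrt r>1+\sqrt\beta$, we have
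\[
P(p_i>t\text{ for some }i\in D)\le n\,\Phi(z_t-\mu)\le n^{1-(\sqrt r-\sqrt\beta)^2+o(1)}\to0 .
\]
For the covering procedure we may take $\beta=0$. By Theorem \ref{Th1}(b), or by $K_E\le n$ when $\gamma=1$, some entangled graph allows $\beta=\gamma$.

(b) Use the vector system from the lower bound in Theorem \ref{Th1}(b), or from Theorem \ref{Th1}(c) when $\gamma=1$. Fix an entangled graph, and let $u$ be uniform. Lemma \ref{L1} with $W=N$ gives $E\,\Omega(D_u)\le B$, where $B=n^{1-\gamma+o(1)}$ does not depend on the graph. By pairwise independence, $|D_u|$ has mean at least $n/2$ and variance at most $n/4$. Hence
\[
P(|D_u|<n/3)\le9/n,\qquad P(\Omega(D_u)>2B)\le1/2 .
\]
For $n>18$ we can therefore fix $D=D_u$ with $|D|\ge n/3$ and $\Omega(D)\le2B$.

Choose $0<\varepsilon<\gamma$ with $\sqrt r<1+\sqrt{\gamma-\varepsilon}$, and put $t=n^{-(\gamma-\varepsilon)}$. Call $i\in D$ \emph{light} if $\alpha\,\omega(i,D)\le t$. At most $2B/t=o(n)$ members of $D$ are not light.

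Say that a light $i$ \emph{fails} if $p_i>t$. Failures are independent, with common probability $\eta=\Phi(z_t-\mu)$. The normal tail estimate gives
\[
\eta\ge n^{-\max(\sqrt r-\sqrt{\gamma-\varepsilon},\,0)^2-o(1)},
\]
and so $k/\eta=o(n)$.

Call a light $i$ \emph{exposed} if $v_i$ is not spanned by the vectors of the earlier failures. This event is independent of $p_i$. The exposed failures have linearly independent vectors, so there are at most $k$ of them. It follows that the expected number of exposed indices is at most $k/\eta$.

With probability at least $1-\alpha$, Step 2 rejects nothing outside $D$. On that event, (\ref{nec}) shows that no failure is rejected. The reported set is feasible, so each light index in it must then be exposed. The expected number of rejections in $D$ is therefore at most
\[
\alpha|D|+2B/t+k/\eta=(\alpha+o(1))|D| .
\]

(c) This is the usual truncated likelihood ratio argument, as in \citet{I97}. Let $P$ be the law in (\ref{model}), and let $A$ be the event that all of $D$ is rejected. For $i\in D$, let $P_i$ be the law with the mean of $X_i$ changed to zero. Strong control gives $P_i(A)\le\alpha$, and $dP_i/dP=\exp(-\mu\xi_i-\mu^2/2)$.

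Fix $c\in(\sqrt r,1)$, and let $\Lambda_i$ be this likelihood ratio multiplied by $1\{-\xi_i\le c\sqrt{2\ln n}\}$. Under $P$, the $\Lambda_i$ are independent, with
\[
E\Lambda_i=\Phi(c\sqrt{2\ln n}-\mu)\to1,\qquad 0\le\Lambda_i\le n^{2c\sqrt r-r}\le n^{c^2}.
\]
Their average $\bar\Lambda$ over $D$ has variance at most $3n^{c^2-1}$, so $E|\bar\Lambda-1|\to0$. Hence $P(A)\le E(\bar\Lambda1_A)+o(1)\le\alpha+o(1)$. \qed

\subsection*{Proof of Theorem \ref{Th3}}

(a) In a serial system, intersections of feasible sets are feasible. So $\{i\}\cup\{j:j\prec i\}$ is feasible for each $i$, and every antichain of $\prec$ is irreducible. By the theorem of \citet{D50}, a finite partial order whose antichains have at most $d$ elements can be partitioned into at most $d$ chains. Each chain has graph cost at most $1$. Hence $K_G\le d$, and the reverse inequality always holds.

(b) The counting here follows an idea of \citet{DT09} on spanning trees with many leaves. Let $f(a)$ be the smallest $b\in N$ with $a\prec b$, if there is one.

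We claim that the gate of $b=f(a)$ is $\{a\}$. This hypothesis has a gate, since $\{b\}$ is not feasible. Suppose the gate contains some $c\ne a$. Then $c<b$, so $a\not\prec c$, and some feasible $D$ contains $c$ but not $a$. As $b$ has no other gate, $D\cup\{b\}$ is feasible, which contradicts $a\prec b$.

It follows that $f$ is injective. Its maximal orbits partition $N$ into, say, $\ell$ chains, and $K_G\le\ell$. Let $M$ be the set of the $\ell$ last elements of these chains. By the claim, a gate contained in $M$ must belong to the first element of a chain, so there are at most $\ell$ such gates. None of them is a singleton, because a gate $\{a\}$ makes $f(a)$ defined.

Join two members of each such gate by an edge. By Tur\'an's theorem, a graph with $\ell$ vertices and at most $\ell$ edges has an independent set $S$ with $|S|\ge\ell/3$. No gate is contained in $S$, so $(N\setminus S)\cup\{i\}$ is feasible for each $i\in S$. Thus $S$ is irreducible, and $K_G\le\ell\le3d$.

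(c) Let $q$ be a prime, and let $x_1,\dots,x_{q^2}$ be the points of the affine plane $\mathbb F_q^2$. We list the hypotheses in order of priority. For $b=1,\dots,q^2$, list a \emph{point hypothesis} $A_b$, and then do the following for $a=1,\dots,b-1$.

\emph{Step 1}. List a \emph{pair hypothesis} $B_{ab}$ with the gate $\{A_a,A_b\}$. Its \emph{color} is the line through $x_a$ and $x_b$.

\emph{Step 2}. For each other color that has already occurred, list a \emph{check hypothesis}. Its gate consists of $B_{ab}$ and the latest pair hypothesis of that other color.

In addition, impose three kinds of singleton gates. Every hypothesis requires all earlier checks. Every pair hypothesis requires all earlier pair hypotheses of its own color. Finally, $A_b$ requires all earlier pair hypotheses whose color passes through $x_b$. The system is tree-structured. The plane has $q^2+q$ lines, so
\[
q^2<n\le q^2+\binom{q^2}{2}(q^2+q)\le q^6 .
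\]

We first bound the dimension. Suppose a feasible set omits two pair hypotheses of different colors, $B$ and a later $B'$. It then omits the latest pair hypothesis of the color of $B$ before $B'$, and hence one of the checks listed directly after $B'$. So it omits every point and pair hypothesis after $B'$. We call this the \emph{stopping property}.

Let $S$ be irreducible. The checks form a chain of $\prec$, so $S$ contains at most one check. Each color also forms a chain, so the pair hypotheses in $S$ have distinct colors. By the stopping property there are at most two of them.

Suppose $S$ contains $A_a,A_b,A_c,A_{c'}$ with $a<b<c<c'$. If $x_a,x_b,x_c$ are collinear, a feasible set that omits $A_a$ and $A_b$ omits $B_{ab}$, and hence $A_c$. If they are not collinear, a feasible set that omits $A_a,A_b,A_c$ omits $B_{ab}$ and $B_{ac}$, and hence $A_{c'}$ by the stopping property. Both cases contradict irreducibility. Therefore $d\le1+2+3=6$.

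It remains to bound $K_E$. For a line $\lambda$, let $D^\lambda$ consist of all hypotheses except the point hypotheses on $\lambda$ and the pair hypotheses of color $\lambda$. This set satisfies all the singleton gates of its members. A pair of any other color has a point off $\lambda$, and each check involves a color other than $\lambda$. So $D^\lambda$ is feasible.

Let $u$ be uniform on $\mathbb F_q^3$. The set $\{x:u\cdot(1,x)=0\}$ is a line $\lambda$, the empty set, or the whole plane. Take $D=D^\lambda$, $D=N$ or $D=\emptyset$, respectively. The events $\{A_b\notin D\}=\{u\cdot(1,x_b)=0\}$ are pairwise independent, each with probability $1/q$. Lemma \ref{L1}(i), with $W$ the set of point hypotheses, gives
\[
K_E\ge\frac{q}{\ln(q^2+1)}\ge\frac{n^{1/6}}{\ln n}.
\]
Since $q$ can be any prime, this proves (c). \qed

\begin{thebibliography}{99}

\bibitem[Alon et~al.(1986)]{ABI86}
Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms} 7, 567--583.

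\bibitem[Block and Marschak(1960)]{BM60}
Block, H. D. and Marschak, J. (1960). Random orderings and stochastic theories of responses. In \emph{Contributions to Probability and Statistics}, Stanford University Press, 97--132.

\bibitem[Bretz et~al.(2009)]{BMBP09}
Bretz, F., Maurer, W., Brannath, W. and Posch, M. (2009). A graphical approach to sequentially rejective multiple test procedures. \emph{Statistics in Medicine} 28, 586--604.

\bibitem[Bretz et~al.(2011)]{B11}
Bretz, F., Posch, M., Glimm, E., Klinglmueller, F., Maurer, W. and Rohmeyer, K. (2011). Graphical approaches for multiple comparison procedures using weighted Bonferroni, Simes, or parametric tests. \emph{Biometrical Journal} 53, 894--913.

\bibitem[Burman et~al.(2009)]{BSG09}
Burman, C.-F., Sonesson, C. and Guilbaud, O. (2009). A recycling framework for the construction of Bonferroni-based multiple tests. \emph{Statistics in Medicine} 28, 739--761.

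\bibitem[Daligault and Thomass\'e(2009)]{DT09}
Daligault, J. and Thomass\'e, S. (2009). On finding directed trees with many leaves. arXiv:0904.2658.

\bibitem[Dilworth(1950)]{D50}
Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. \emph{Annals of Mathematics} 51, 161--166.

\bibitem[Dmitrienko et~al.(2003)]{DOW03}
Dmitrienko, A., Offen, W. W. and Westfall, P. H. (2003). Gatekeeping strategies for clinical trials that do not require all primary effects to be significant. \emph{Statistics in Medicine} 22, 2387--2400.

\bibitem[Dmitrienko and Tamhane(2013)]{DT13}
Dmitrienko, A. and Tamhane, A. C. (2013). General theory of mixture procedures for gatekeeping. \emph{Biometrical Journal} 55, 402--419.

\bibitem[Dmitrienko et~al.(2007)]{DWTW07}
Dmitrienko, A., Wiens, B. L., Tamhane, A. C. and Wang, X. (2007). Tree-structured gatekeeping tests in clinical trials with hierarchically ordered multiple objectives. \emph{Statistics in Medicine} 26, 2465--2478.

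\bibitem[Falmagne(1978)]{F78}
Falmagne, J.-C. (1978). A representation theorem for finite random scale systems. \emph{Journal of Mathematical Psychology} 18, 52--72.

\bibitem[Hartog and Lei(2025)]{HL25}
Hartog, W. and Lei, L. (2025). Family-wise error rate control with e-values. arXiv:2501.09015.

\bibitem[Hommel et~al.(2007)]{HBM07}
Hommel, G., Bretz, F. and Maurer, W. (2007). Powerful short-cuts for multiple testing procedures with special reference to gatekeeping strategies. \emph{Statistics in Medicine} 26, 4063--4073.

\bibitem[Hommel and Kropf(2005)]{HK05}
Hommel, G. and Kropf, S. (2005). Tests for differentiation in gene expression using a data-driven order or weights for hypotheses. \emph{Biometrical Journal} 47, 554--562.

\bibitem[Ingster(1997)]{I97}
Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics} 6, 47--69.

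\bibitem[Knauer and Trotter(2023)]{KT23}
Knauer, K. and Trotter, W. T. (2023). Concepts of dimension for convex geometries. arXiv:2303.08945.

\bibitem[Li and Zhou(2017)]{LZ17}
Li, H. and Zhou, H. (2017). The covering principle: a new approach to address multiplicity in hypotheses testing. arXiv:1707.06706.

\bibitem[Li and Zhou(2018)]{LZ18}
Li, H. and Zhou, H. (2018). Covering principle: a new approach to address multiplicity in hypothesis testing. \emph{JSM Proceedings}, American Statistical Association.

\bibitem[Liu and Hsu(2009)]{LH09}
Liu, Y. and Hsu, J. (2009). Testing for efficacy in primary and secondary endpoints by partitioning decision paths. \emph{Journal of the American Statistical Association} 104, 1661--1670.

\bibitem[Marcus et~al.(1976)]{MPG76}
Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika} 63, 655--660.

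\bibitem[Maurer and Bretz(2013)]{MB13}
Maurer, W. and Bretz, F. (2013). Memory and other properties of multiple test procedures generated by entangled graphs. \emph{Statistics in Medicine} 32, 1739--1753.

\bibitem[Sleator and Tarjan(1983)]{ST83}
Sleator, D. D. and Tarjan, R. E. (1983). A data structure for dynamic trees. \emph{Journal of Computer and System Sciences} 26, 362--391.

\bibitem[Spiers et~al.(2026)]{S26}
Spiers, A. D. V., Grayling, M. J., Wheeler, G. M. and Mander, A. P. (2026). Gain-function optimisation of graphical multiple testing procedures for confirmatory clinical trials. arXiv:2609.19994.

\bibitem[Wigderson(1983)]{W83}
Wigderson, A. (1983). Improving the performance guarantee for approximate graph coloring. \emph{Journal of the ACM} 30, 729--735.

\end{thebibliography}

\end{document}
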